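# Rankings Not Slopes: On the Limits of Data Filtering under Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Image-text datasets are often curated by a trained model, and the models trained on them go on to curate later datasets. Nguyen et al. (2022) proved that, under Gaussian noise, the effective robustness of such a student lies between that of the unfiltered model and that of its teacher. We determine what replaces this ceiling in their linear model, at the population level, when the noise coordinates are i.i.d. from any other symmetric law with exponential tails. Repeated filtering preserves the signs and pairwise comparisons of weights on which teacher and pool agree. At low enough signal-to-noise ratio (SNR) it preserves nothing else: apart from ties and zero weights, every classifier consistent with these comparisons is reachable. We then bound the cost of exceeding the ceiling. Suppose the noise has a bounded density, the SNR is fixed, and teacher and pool are spread over $d$ features and correlated with each other and with the reference test. To beat both by a small fixed margin in $T$ generations, it is necessary, and on an explicit instance sufficient, to keep only a fraction $\exp(-\Theta(\max\{dT^{-2/(k-2)},d^{(k-2)/(k-1)}\}))$ of the data. Here $k\ge4$ is the order of the first nonzero cumulant after the variance.

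## 1 Introduction

Filtering with a trained model has become a standard step in building pre-training datasets. LAION-400M was selected from Common Crawl by CLIP scores [19], and recent pipelines repeat the process, with each model selecting data for its successor [15]. It is therefore important to know how much a student can gain over the model that chose its data.

Nguyen et al. [14] gave an answer in a binary linear model. They measure robustness by the slope of the line relating in-distribution and out-of-distribution accuracy. Their Theorem 3 shows that a filter that is monotone in the teacher's score moves the student's slope toward the teacher's and never past it. Their other two theorems are stated for general independent noise, but this one assumes Gaussian noise.

We ask how far that theorem extends: (*i*) What is the correct ceiling for other noise laws? (*ii*) How much data must be discarded to exceed the Gaussian ceiling? (*iii*) Can a well-chosen retention rate restore it? We work with expected students, as [14] does, and with i.i.d. noise coordinates from a symmetric law with exponential tails.

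The answer to the first question is the same for every non-Gaussian law in this class. If pool and teacher agree on the sign of a weight, or on which of two weights is larger, then all later students agree too. Conversely, start from a teacher without ties or zero weights. Every such classifier that respects these agreements is produced by some sequence of monotone filters, once the pool's SNR is small enough (Theorem 1). The best SNR-independent ceiling therefore depends only on how teacher and pool *rank* the features.

For the second question, we assume a bounded noise density and a teacher and pool that are spread out and correlated with each other and with the reference test. We prove a lower bound for all sequences of monotone filters (Theorem 2) and match it by repeatedly keeping the top-scoring examples (Theorem 3). For uniform or Laplace noise at fixed SNR, one generation needs retention $e^{-\Theta(d)}$. More generations improve this to $e^{-\Theta(d^{2/3})}$ and no further. If the SNR parameter is a small multiple of $1/d$, then $O(d)$ generations at constant retention can turn slope $0.01$ into slope $0.99$.

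The answer to the third question is no. For every non-Gaussian law in the class and every retention rate, the ceiling fails in some dimension after one generation (Theorem 4).

**Paper outline.** Section 2 reviews related work and Section 3 defines the model. Sections 4, 5 and 6 treat the three questions in turn, and Section 7 concludes. All proofs are in Appendix A.

## 2 Background & Related Work

**Data filtering.** Fang et al. [6] found empirically that a network's downstream accuracy is a poor guide to its quality as a filter. Kolossov et al. [12] analyze selection with a surrogate model. Pareek et al. [16] prove that teacher-based filtering improves the estimation rate of linear contrastive learning with Gaussian noise and mismatched pairs. These analyses concern estimation error after one selection step. We study the directions that the expected student can take over many steps.

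**Non-Gaussian linear scores.** Eaton [5] showed that the regression of a random vector on every linear score is linear only for spherical laws. For independent coordinates, this already implies that the Gaussian argument of [14] fails for some filter. It does not say which students are reachable or at what cost. Our Lemma 1 uses a zero-regression argument in the style of Kagan, Linnik and Rao [10].

Ai et al. [1] bound the deviation of the filtered mean from a unit teacher $u$ by $O(\|u\|_\infty^{1/2})$ for the threshold at zero, and by $O(\|u\|_\infty)$ for smooth filters. Goldstein and Wei [7] give related bounds through Stein discrepancies. These results allow discrete noise, but their errors are additive and are not designed for small retention. Assuming a bounded density, we obtain the sharp relative error down to exponentially small retention, and propagate it through any number of generations. The iteration resembles FastICA [9], and $k$ plays a role like the information exponent of [3].

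**Floating bodies.** The filtered mean is a center of buoyancy. Asking that it be parallel to the teacher at one fixed retention rate is thus a version of Ulam's floating body problem for measures [8]. For convex bodies that problem has non-spherical solutions [18]. For symmetric product measures at retention $1/2$, it reduces to Braverman's characterization of the Gaussian through absolute moments [4]. Theorem 4 covers every retention rate.

## 3 Setup

**Data.** We use the model of [14], scaled so that the noise has unit variance.

**Assumption 1 (Data distribution).** The label $y=\pm1$ is uniform and $x=y\theta+z\in\mathbb R^d$. The noise $z$ is independent of $y$. Its entries are i.i.d. from a symmetric law $\mu$ with variance one and a finite exponential moment. We write $\theta=\rho\bar\theta$ with $\|\bar\theta\|=1$, so the SNR is $\rho^2>0$.

By symmetry, $yx$ has the law of $\theta+z$. Let $M$ be the moment generating function of $\mu$, let $\psi=\log M$, and let $\kappa_j$ be the cumulants. Odd cumulants vanish. Marcinkiewicz's theorem [13] says that $e^P$, with $P$ a polynomial, is a characteristic function only if $\deg P\le2$. Hence a non-Gaussian $\mu$ has infinitely many nonzero cumulants. We let $k$ be the least $j\ge4$ with $\kappa_j\ne0$.

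**Model.** A *filter* is a nondecreasing $h:\mathbb R\to[0,1]$. Given a teacher $w\neq0$, it keeps an example with a probability determined by the score $\langle w,yx\rangle$. Translating the argument of $h$, we write this probability as $h(\langle w,z\rangle)$. Its expectation is the *retention*, which we assume is positive. The student is the mean of $yx$ over the kept examples, namely $\theta+v(w,h)$, where
$$v(w,h)=\frac{\mathbb E[z\,h(\langle w,z\rangle)]}{\mathbb E[h(\langle w,z\rangle)]}$$
is the *shift*. The *top-$p$ filter* keeps the highest-scoring fraction $p$, breaking ties at random.

A *chain* of length $T\geq1$ is a sequence of nonzero vectors $w_0,\dots,w_T$ with
$$w_{t+1}=\theta+v(w_t,h_t).$$
Each student thus filters fresh data for the next. The case $T=1$ is the expected student studied in [14].

**Evaluation.** The reference and shifted test distributions have standard Gaussian noise and class means $\pm a$ and $\pm b$. The classifier $\operatorname{sign}\langle w,x\rangle$ has probit accuracies $\langle w,a\rangle/\|w\|$ and $\langle w,b\rangle/\|w\|$, and
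$$\mathrm{Slope}(w)=\langle w,b\rangle/\langle w,a\rangle .$$
For Gaussian $\mu$, the shift is a nonnegative multiple of the teacher. Every $w_t$ then lies in the cone spanned by $\theta$ and $w_0$. If both correlate positively with $a$, its slope lies between theirs. This is the ceiling of [14].

## 4 What Repeated Filtering Can Reach

A small example, built on an observation about binary measurements in [1], shows what can change. Take $\pm1$ noise, $a=(1,1,1,1)$, $b=(1,-1,0,2)$ and $\theta=a/4$. The pool has slope $1/2$. For small $\varepsilon>0$, the teachers $(1+\varepsilon,1,0,0)$ and $(0,0,1+\varepsilon,1)$ have equal reference accuracy and slopes near $0$ and $1$. Their top-half shifts are $e_1$ and $e_3$, so their students have slopes $3/4$ and $1/4$. The fragile teacher improves the pool, and the robust teacher harms it.

To describe what does survive, let $R=\{\pm e_i\}\cup\{\pm e_i\pm e_j:i\ne j\}$. The signs of $\langle r,w\rangle$ for $r\in R$ record the signs of the weights and the ranking of their magnitudes. Call $w$ *generic* if $|w_1|,\dots,|w_d|$ are distinct and nonzero. Define
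$$\mathcal B(\theta,w_0)=\{w:\ \langle r,w\rangle\ge0\text{ for all }r\in R\text{ with }\langle r,\theta\rangle\ge0\text{ and }\langle r,w_0\rangle\ge0\}.$$
This is a signed version of Kemeny's notion of a ranking that lies between two others [11]. It does not depend on $\rho$.

**Theorem 1 (Reachable students).** *Under Assumption 1:*

*(a) Every chain stays in $\mathcal B(\theta,w_0)$.*

*(b) Let $\mu$ be non-Gaussian. Fix $\bar\theta$, a generic $w_0$, a generic $w^\star\in\mathcal B(\bar\theta,w_0)$, and $\eta\in(0,1)$. There are $T$ and $\rho_0>0$ such that, for every $\rho\le\rho_0$, some chain of length $T$ ends at a positive multiple of $w^\star$. Each of its filters has retention at least $1-\eta$.*

The reachable set thus jumps from a cone of dimension at most two to a full-dimensional one as soon as $\mu$ differs from the Gaussian. For positive weights, the resulting ceiling is explicit. Call a nonempty $U\subseteq[d]$ an *upper set* if $j\in U$, $\bar\theta_i\ge\bar\theta_j$ and $w_{0,i}\ge w_{0,j}$ together imply $i\in U$.

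**Corollary 1.** *Under Assumption 1, let $\mu$ be non-Gaussian, let $\bar\theta,w_0,a$ have positive entries, and let $w_0$ be generic. The supremum of $\mathrm{Slope}(w_T)$ over all $\rho$, $T$ and filters is*
$$\max_{U\text{ upper}}\ \frac{\sum_{i\in U}b_i}{\sum_{i\in U}a_i}.$$
*The infimum is the corresponding minimum.*

For example, let $\bar\theta\propto a=(1,\dots,1)$, and let $b$ indicate a set of stable features that makes up 1% of all features. Consider a generic teacher that is arbitrarily close to the pool but slightly prefers every stable feature to every other feature. Its slope is about $0.01$, and its ceiling is $1$.

*Remark 1. Why does every non-Gaussian law behave alike?* A linear function of the score shifts the mean exactly along the teacher. It stays monotone when we add or subtract any small Lipschitz function. Monotonicity therefore places no local restriction on the direction of the shift. For a generic teacher, the infinitely many nonzero cumulants ensure that these perturbations span $\mathbb R^d$.

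## 5 The Cost of Surpassing the Teacher

Theorem 1 permits tailored filters and very noisy pools. We now fix the SNR, the retention and the number of generations, and consider models that rely on many features.

**Assumption 2 (Spread-out models).** The law $\mu$ is non-Gaussian and has a bounded density, and $d\ge3$. Write $u_0=w_0/\|w_0\|$. For a constant $K\ge2$,
$$\rho\le K,\qquad \|\bar\theta\|_\infty,\ \|u_0\|_\infty\le K/\sqrt d,\qquad\langle\bar\theta,u_0\rangle\ge1/K,$$
$$\langle\bar\theta,a\rangle,\ \langle u_0,a\rangle\ge\|a\|/K>0,\qquad\|b\|\le K\|a\|.$$

Both of our bounds are expressed through
$$\Lambda(L)=\min\Big\{T,\frac{\sqrt L}{\rho}\Big\}\Big(\frac Ld\Big)^{(k-2)/2}.$$

### 5.1 A Lower Bound for All Monotone Filters

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $\mu$ and $K$, with the following property. Consider a chain of length $T$ whose retentions are all at least $p$, and put $\ell=\log\frac{Kd}{p\rho}$. If $\Lambda(\ell)\le c$, then $\mathrm{Slope}(w_T)$ is within $C\Lambda(\ell)$ of the interval between $\mathrm{Slope}(\theta)$ and $\mathrm{Slope}(w_0)$.*

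At fixed SNR and retention, the bound vanishes as $d\to\infty$, uniformly in $T$. In particular, the small-SNR condition in Theorem 1(b) cannot be dropped.

### 5.2 Top-$p$ Filtering Attains the Bound

Let $d$ be even, and let $g_1,g_2$ be the unit-norm indicators of the two halves of the coordinates. Choose the tests
$$(a,b)=\begin{cases}\big((g_1+g_2)/\sqrt2,\ (g_1-g_2)/\sqrt2\big)&\text{if }\kappa_k>0,\\ (g_1,\ g_2)&\text{if }\kappa_k<0.\end{cases}$$
The unit vector $u(s)=(a+sb)/\sqrt{1+s^2}$ has slope $s$. Pools and teachers of this form with $s\in[0,1]$ and $\rho\le K$ satisfy the geometric conditions of Assumption 2.

**Theorem 3.** *Under Assumption 1, let $\mu$ be non-Gaussian with a bounded density, and fix $K\ge2$ and $\varepsilon\in(0,1/4]$. There are $c,C>0$, depending only on $\mu,K,\varepsilon$, such that the following holds for the tests above. Let $\rho\le K$ and $C\le L\le cd$, and let every generation use the top-$p$ filter with $p=e^{-L}$.*

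*(a) If $\bar\theta=w_0=u(1/2)$, then some $t\le T$ has $\mathrm{Slope}(w_t)\ge\frac12+c\min\{1,\Lambda(L)\}$.*

*(b) If $\bar\theta=u(0)$, $w_0=u(\varepsilon)$ and $\Lambda(L)\ge C$, then some $t\le T$ has $\mathrm{Slope}(w_t)\in[1-\varepsilon,1]$.*

In the range of Theorem 3, the two bounds match up to constants whenever $L\ge\log(Kd/\rho)$. This determines the retention needed at a fixed SNR.

**Corollary 2.** *Under Assumptions 1 and 2, fix $\mu$, $K$ and $\rho$, let $d$ be large and even, and put*
$$L^\star=\max\{d\,T^{-2/(k-2)},\ d^{(k-2)/(k-1)}\}.$$
*For each margin $\eta>0$ there is $c_\eta>0$ such that no chain of length $T$ with retentions at least $e^{-c_\eta L^\star}$ exceeds the slopes of both pool and teacher by $\eta$. Conversely, there are $c,\eta_0>0$ such that, on the instance of Theorem 3(a), top-$p$ filtering with $p=e^{-cL^\star}$ exceeds both by $\eta_0$ within $T$ generations.*

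For laws with $k=4$, including the uniform and Laplace laws, the cost of a small fixed margin is as follows.

| Regime | Necessary, and sufficient on our instance |
|---|---|
| Fixed $\rho$, one generation | retention $e^{-\Theta(d)}$ |
| Fixed $\rho$, unlimited generations | retention $e^{-\Theta(d^{2/3})}$ |
| Small constant retention, $\rho\ge d^{-O(1)}$ | $T\gtrsim d$ and $\rho\lesssim1/d$, up to logarithmic factors |

*Remark 2. Where do the exponents come from?* Informally, keeping a fraction $e^{-L}$ tilts the noise by $\lambda\approx\sqrt L$, which moves coordinate $i$ by $\psi'(\lambda u_i)$. The nonlinear part of $\psi'$ turns the student by about $(L/d)^{(k-2)/2}$. Each generation also adds the pool's signal, which undoes a fraction $\rho/\sqrt L$ of the accumulated turn. At most about $\sqrt L/\rho$ generations can therefore contribute.

## 6 No Retention Rate Restores the Ceiling

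The leading non-Gaussian effect can vanish at special retention rates. One might hope that, for some law and rate, the whole effect vanishes. It does not.

**Theorem 4.** *Under Assumption 1, let $\mu$ be non-Gaussian and let $p\in(0,1)$. There are a dimension $d$ and a teacher $w_0$ whose top-$p$ shift is not parallel to $w_0$. Consequently, for every $\rho>0$, there are a pool with $\|\theta\|=\rho$ and tests for which the top-$p$ student satisfies*
$$0<\mathrm{Slope}(\theta)<\mathrm{Slope}(w_0)<\mathrm{Slope}(w_1)<1.$$

## 7 Conclusion

Within the noise laws of Assumption 1, the teacher's slope is an exact ceiling only for the Gaussian. For every other law, the best SNR-independent ceiling is determined by signs and rankings. Under Assumption 2 the Gaussian ceiling remains approximately valid until the SNR or the retention becomes very small, and Theorems 2 and 3 locate that transition.

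### 7.1 Limitations

Our results concern linear teachers, mean-estimator students and population means, so they do not account for sampling error accumulated over generations. The filters in Theorem 1(b) are chosen with knowledge of the target, and we do not bound $T$ or $\rho_0$ there. The constants in Section 5 depend on $\mu$ and may be large for very sparse features.

### 7.2 Future Research Directions

- *Finite pools.* What total number of examples is needed to surpass the teacher in the low-SNR regime?
- *Dependent features.* Which weaker conditions than independence still imply a bound like Theorem 2?

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They depend only on $\mu$ and, where these appear, on $K$ and $\varepsilon$.

### A.1 Proof of Theorem 1 and Corollary 1

**Part (a).** Let $r\in R$, and let $\sigma$ be the reflection across $r^\perp$. It is a signed permutation, so $\sigma z$ has the law of $z$. Hence
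$$2\,\mathbb E[\langle r,z\rangle h(\langle w,z\rangle)]=\mathbb E\big[\langle r,z\rangle\big(h(\langle w,z\rangle)-h(\langle w,\sigma z\rangle)\big)\big].$$
We have $\langle w,z\rangle-\langle w,\sigma z\rangle=2\langle r,w\rangle\langle r,z\rangle/\|r\|^2$. The integrand is therefore nonnegative when $\langle r,w\rangle\ge0$. So $\langle r,w_t\rangle\ge0$ and $\langle r,\theta\rangle\ge0$ imply $\langle r,w_{t+1}\rangle\ge0$, and induction proves (a).

Part (b) rests on a local statement.

**Lemma 1.** *Let $\mu$ be non-Gaussian, $u$ generic and $\eta\in(0,1)$. There are $\epsilon,\beta_0>0$ such that, whenever $\|u'-u\|<\epsilon$, $\|v-u\|<\epsilon$ and $0<\beta\le\beta_0$, some filter $h$ with values in $[1-\eta,1]$ has $v(u',h)=\beta v$.*

*Proof.* Put $S=\langle u,z\rangle$ and consider the convex cone
$$\mathcal K=\{\mathbb E[z\,g(S)]:g\text{ bounded, continuous and nondecreasing}\}.$$
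We first show that $u$ is an interior point of $\mathcal K$. Otherwise, separation gives $\xi\ne0$ with $\langle\xi,u\rangle\le0$ and $\langle\xi,V\rangle\ge0$ for all $V\in\mathcal K$. Put $A=\langle\xi,z\rangle$.

If $f$ is bounded and 1-Lipschitz, both functions $s\mapsto s\pm f(s)$ are nondecreasing. Truncating them at $\pm N$ and letting $N\to\infty$ gives
$$\mathbb E[AS]\pm\mathbb E[Af(S)]\ge0.$$
Since $\mathbb E[AS]=\langle\xi,u\rangle\le0$, it follows that $\mathbb E[Af(S)]=0$. Taking sines and cosines, we get $\mathbb E[Ae^{\mathrm i\omega S}]=0$ for all real $\omega$. By independence, $\sum_i\xi_i\psi'(\mathrm i\omega u_i)=0$ for small $\omega$. Comparing Taylor coefficients yields
$$\kappa_j\sum_i\xi_iu_i^{j-1}=0\qquad\text{for all }j\ge2.$$
Infinitely many $\kappa_j$ are nonzero. As $j\to\infty$, the term with the largest $|u_i|$ among those with $\xi_i\ne0$ dominates the sum. This is a contradiction.

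Thus $u$ is interior to a simplex with vertices $\mathbb E[z\,g_j(\langle u,z\rangle)]$, $j=0,\dots,d$, where all $|g_j|\le B$ for some $B$. By dominated convergence, these vertices move continuously when $u$ is replaced by $u'$. So, for $u'$ and $v$ close enough to $u$, a convex combination $g$ of the $g_j$ satisfies $\mathbb E[z\,g(\langle u',z\rangle)]=v$. Set $\beta_0=\eta/(4B)$ and
$$h=(1-\eta/2)\big[1+\beta\big(g-\mathbb E\,g(\langle u',z\rangle)\big)\big].$$
This filter takes values in $[1-\eta,1]$, has retention $1-\eta/2$, and has shift $\beta v$. ∎

**Part (b).** Write $u\leadsto w$ if there is $T$ such that, for all sufficiently small $\rho$, a chain of length $T$ with retentions at least $1-\eta$ leads from $u$ to a positive multiple of $w$. Rescaling a teacher only reparametrizes its filters, so this relation is transitive. A *chamber* is a set of generic vectors on which the sign of every $\langle r,\cdot\rangle$, $r\in R$, is fixed. Chambers are open and convex.

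*Moving within a chamber.* Let $u$ be generic, and let $u',w$ be within $\epsilon/2$ of $u$. If $\rho\le\beta_0\epsilon/2$, apply Lemma 1 with $v=w-\theta/\beta_0$ and $\beta=\beta_0$. The student is $\beta_0w$, so $u'\leadsto w$. A segment inside a chamber is covered by finitely many such balls. Hence any two points of a chamber are related by $\leadsto$.

*Changing chambers.* The segment from $w_0$ to $w^\star$ has finitely many nongeneric points. Let $q$ be one of them. Take any $r\in R$ with $\langle r,q\rangle=0$, oriented so that $\langle r,w_0\rangle>0>\langle r,w^\star\rangle$. Since $w^\star\in\mathcal B(\bar\theta,w_0)$, we must have $\langle r,\bar\theta\rangle<0$.

Therefore, for a small fixed $\alpha>0$, the point $u=q-\alpha\bar\theta$ lies in the chamber that the segment leaves at $q$, and $q+\alpha\bar\theta$ lies in the chamber that it enters. For small $\rho$, apply Lemma 1 with $u'=v=u$ and $\beta=\rho/(2\alpha)$. The student is
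$$\theta+\beta u=\beta(q+\alpha\bar\theta).$$
Alternating the two kinds of move gives $w_0\leadsto w^\star$. ∎

**Corollary 1.** Here $\mathcal B$ consists of the nonnegative vectors that satisfy $w_i\ge w_j$ whenever $\bar\theta_i\ge\bar\theta_j$ and $w_{0,i}\ge w_{0,j}$. Decomposing such a vector into level sets shows that $\mathcal B$ is generated by the indicators of upper sets. The slope of a nonzero vector in $\mathcal B$ is thus a weighted average of the slopes of these indicators.

If $w\in\mathcal B$, then $w+\alpha w_0\in\mathcal B$ is generic for all but finitely many $\alpha>0$. Generic vectors are therefore dense in $\mathcal B$, and Theorem 1 gives both claims. ∎

### A.2 The Shift of a Threshold Filter

**Lemma 2.** *Let $\mu$ be non-Gaussian with a bounded density. There is $c_0>0$ such that the following holds. Let $\|u\|=1$, $\|u\|_\infty\le\tau$ and $S=\langle u,z\rangle$. Let $\gamma\ge0$ and $\Gamma=1+\gamma$, and suppose $\Gamma\tau\le c_0$. Then $p_\gamma=\mathbb P(S>\gamma)$ satisfies*
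$$e^{-C\Gamma^2}\le p_\gamma\le e^{-\gamma^2/4}.\tag{1}$$
*Moreover, there are $\lambda\in[\Gamma/3,2\Gamma]$ and real numbers $m_j=\lambda^j+O(\lambda^{j-1})$, $j\in\{1,k-1\}$, such that for every $i$,*
$$\mathbb E[z_i\mid S>\gamma]=m_1u_i+\frac{\kappa_k}{(k-1)!}\,m_{k-1}u_i^{k-1}+O\big((\Gamma\tau)^{k+1}\big).\tag{2}$$

*Proof.* We use exponential tilting and Fourier inversion. Choose $\sigma_0\le1$ so that $M(2\sigma_0)<\infty$, $\psi$ is analytic near the complex disc of radius $\sigma_0$, and $\frac12\le\psi''\le2$ on $[-\sigma_0,\sigma_0]$. We take $c_0\le\sigma_0/4$.

*Tilting.* The function $\Psi(\lambda)=\sum_i\psi(\lambda u_i)$ satisfies $\frac12\le\Psi''\le2$ on $[0,\sigma_0/\tau]$. So $\Psi'(\lambda_\gamma)=\gamma$ has a solution $\lambda_\gamma\in[\gamma/2,2\gamma]$. Put $\lambda=\max\{1,\lambda_\gamma\}$. Then $\lambda\in[\Gamma/3,2\Gamma]$ and $|\Psi'(\lambda)-\gamma|\le2$.

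Under the law with density $e^{\lambda S-\Psi(\lambda)}$, the summands $u_iz_i$ are independent. Their sum has mean $\Psi'(\lambda)$ and variance in $[\frac12,2]$, and their third absolute central moments add up to at most $C\tau$. By the Berry–Esseen theorem, the interval $(\gamma,\gamma+1/\lambda]$ has tilted probability at least $c/\lambda-C\tau$. For small $c_0$ this is at least $c/(2\lambda)$. Undoing the tilt gives
$$p_\gamma\ge\frac c\lambda\,e^{\Psi(\lambda)-\lambda\gamma}.\tag{3}$$
Since $\Psi\ge0$, this proves the lower bound in (1). The upper bound is Chernoff's inequality with parameter $\gamma/2$, using $\Psi(\gamma/2)\le\gamma^2/4$.

*Fourier bounds.* Let $\chi_\sigma(\xi)=M(\sigma+\mathrm i\xi)/M(\sigma)$ be the characteristic function of the tilted law. Uniformly in $|\sigma|\le\sigma_0$,
$$|\chi_\sigma(\xi)|\le e^{-c\min\{\xi^2,1\}},\qquad\int|\chi_\sigma|^2\le C.$$
Near zero, the first bound follows from Taylor's theorem. Away from zero, it follows from the Riemann–Lebesgue lemma, because the tilted densities form a compact subset of $L^1$. The second bound follows from Plancherel's theorem, the bounded density, and $M(2\sigma_0)<\infty$. Splitting the integral at $|\xi|=1$ now gives $\int|\chi_\sigma|^q\le Cq^{-1/2}$ for $q\ge4$.

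Fix $i$. Put $F(\omega)=\prod_{j\ne i}|\chi_{\lambda u_j}(u_j\omega)|$ and $V=1-u_i^2\ge\frac12$. The pointwise bound gives
$$F(\omega)\le e^{-c\min\{\omega^2,\tau^{-2}\}}.$$
Following Ball [2], apply Hölder's inequality with exponents $V/u_j^2$ over the nonzero $u_j$, $j\ne i$. Since $q_j=V/(2u_j^2)\ge4$,
$$\int F^{1/2}\le\prod_{j}\Big(\frac C{|u_j|\sqrt{q_j}}\Big)^{u_j^2/V}\le C.$$
With $\omega_0=\sigma_0/(2\tau)$, the last two displays imply
$$\int_{|\omega|>\omega_0}F\le Ce^{-c/\tau^2}.\tag{4}$$

*Inversion.* Let $\zeta=\lambda+\mathrm i\omega$ and $Y\in\{1,z_i\}$. The function $x\mapsto e^{\lambda x}\mathbb E[Y\mathbf 1_{S>x}]$ is continuous and integrable. Its Fourier transform is $\mathbb E[Ye^{\zeta S}]/\zeta$, which has modulus at most $Ce^{\Psi(\lambda)}F(\omega)/\lambda$. Hence
$$\mathbb E[Y\mid S>\gamma]=\int\frac{\mathbb E[Ye^{\zeta S}]\,e^{-\zeta\gamma}}{2\pi\zeta\,p_\gamma}\,d\omega.$$
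By (3), the integrand has modulus at most $CF(\omega)$.

Call the integrand $W(\omega)$ when $Y=1$, so that $\int W=1$. For $|\omega|\le\omega_0$ we have $|\zeta u_i|\le\sigma_0$, and the integrand for $Y=z_i$ equals $\psi'(\zeta u_i)W(\omega)$. By (4),
$$\mathbb E[z_i\mid S>\gamma]=\int_{|\omega|\le\omega_0}\psi'(\zeta u_i)W(\omega)\,d\omega+O(e^{-c/\tau^2}).$$
Define $m_j=\int_{|\omega|\le\omega_0}\zeta^jW\,d\omega$. These numbers do not depend on $i$, and they are real because $W(-\omega)=\overline{W(\omega)}$.

On this range $|W|\le Ce^{-c\omega^2}$, and the integral of $W$ is $1+O(e^{-c/\tau^2})=1+O(1/\lambda)$. Therefore $m_j=\lambda^j+O(\lambda^{j-1})$ and $\int_{|\omega|\le\omega_0}|\zeta|^{k+1}|W|\le C\lambda^{k+1}$. Finally, $\psi$ is even, so
$$\psi'(x)=x+\frac{\kappa_k}{(k-1)!}x^{k-1}+O(|x|^{k+1})\qquad(|x|\le\sigma_0).$$
Substituting this expansion and using $e^{-c/\tau^2}\le C\tau^{k+1}$ proves (2). ∎

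### A.3 Proof of Theorem 2

Put $\delta=(\ell/d)^{(k-2)/2}$. We have $\ell\ge1$ and $\Lambda(\ell)\ge\delta/K$. The hypothesis thus lets us assume that $\ell/d$ is as small as needed.

**One generation.** Let $u$ be a unit vector with $\|u\|_\infty\le\tau:=3K/\sqrt d$, and let $h$ have retention at least $p$. We claim that
$$v(u,h)=\beta u+e,\qquad e\perp u,\qquad0\le\beta\le C\sqrt\ell,\qquad\|e\|_\infty\le\frac{C(\beta+\rho)\delta}{\sqrt d}.\tag{5}$$

Let $N(\gamma)=\mathbb E[z\mathbf 1_{S>\gamma}]$, $n(\gamma)=\langle N(\gamma),u\rangle\ge0$, and $N_\perp=N-nu$. Symmetry and $\mathbb Ez=0$ give $N(-\gamma)=N(\gamma)$. Put $\gamma_0=\sqrt{8k\ell}$.

For $0\le\gamma\le\gamma_0$, Lemma 2 gives $N(\gamma)/p_\gamma=m_1u+e'$ with $\|e'\|_\infty\le C(\Gamma\tau)^{k-1}$. Projection onto $u^\perp$ increases the sup norm by a factor of at most $1+\tau\sqrt d\le C$. Also
$$n(\gamma)/p_\gamma=\mathbb E[S\mid S>\gamma]\ge\max\{\gamma,\mathbb E|S|\}\ge c\Gamma,$$
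since $\mathbb E|S|\ge(\mathbb ES^4)^{-1/2}\ge c$. Hence
$$\|N_\perp(\gamma)\|_\infty\le Cn(\gamma)\,\Gamma^{k-2}\tau^{k-1}\le Cn(\gamma)\,\delta/\sqrt d.$$

For $\gamma\ge\gamma_0$, Cauchy–Schwarz and (1) give
$$\|N(\gamma)\|\le p_{\gamma_0}^{1/2}\le e^{-k\ell}\le p\,(\rho/K)\,d^{-k}\le p\rho\,\delta/\sqrt d.$$

Outside a countable set, $h(s)=h(-\infty)+\int\mathbf 1_{s>\gamma}\,d\nu(\gamma)$ for a positive measure $\nu$ of mass at most one. Since $S$ has a density, $v(u,h)=\int N\,d\nu\,/\,\mathbb Eh$. Integrating the two estimates proves the bound on $e$ and shows $\beta\ge0$. Finally, $\beta=\mathbb E[Sh]/\mathbb Eh\le\gamma_0+n(\gamma_0)/p\le\gamma_0+1$. This proves (5).

**Many generations.** Let $u_t=w_t/\|w_t\|$. We construct a decomposition $u_t=q_t+f_t$, where $q_t$ lies in the cone spanned by $\bar\theta$ and $u_0$. Put $\epsilon_t=\sqrt d\,\|f_t\|_\infty\ge\|f_t\|$, and start with $f_0=0$.

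Suppose $\epsilon_t\le1/(4K)$, and write $q_t=\alpha_1\bar\theta+\alpha_2u_0$ with $\alpha_1,\alpha_2\ge0$. Since $\frac34\le\|q_t\|\le\frac54$ and $\langle\bar\theta,u_0\rangle>0$, we have $\frac34\le\alpha_1+\alpha_2\le2$. Assumption 2 then gives
$$\|u_t\|_\infty\le\frac{3K}{\sqrt d},\qquad\langle\bar\theta,u_t\rangle\ge\frac1{2K},\qquad\langle a,u_t\rangle,\ \langle a,q_t\rangle\ge\frac{\|a\|}{2K}.\tag{6}$$
By (5), $w_{t+1}=\theta+\beta u_t+e$, and
$$\|w_{t+1}\|\ge\langle w_{t+1},u_t\rangle\ge\beta+\rho/(2K).$$
Set $q_{t+1}=(\theta+\beta q_t)/\|w_{t+1}\|$ and $f_{t+1}=(\beta f_t+e)/\|w_{t+1}\|$. Then
$$\epsilon_{t+1}\le\frac{\beta\epsilon_t+C(\beta+\rho)\delta}{\beta+\rho/(2K)}\le\Big(1-\frac{c\rho}{\sqrt\ell}\Big)\epsilon_t+C\delta.$$
Summing the recursion gives $\epsilon_{t+1}\le C\delta\min\{t+1,\sqrt\ell/\rho\}\le C\Lambda(\ell)$ for $t<T$. This is at most $1/(4K)$ when $\Lambda(\ell)$ is small enough, which closes the induction.

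The slope of $q_T$ is a weighted average of the slopes of $\theta$ and $w_0$. By (6) and $\|b\|\le K\|a\|$, it differs from $\mathrm{Slope}(w_T)$ by at most $C\|f_T\|\le C\Lambda(\ell)$. ∎

### A.4 Proof of Theorem 3 and Corollary 2

Put $\tau=\sqrt{2/d}$ and $\delta=(L/d)^{(k-2)/2}$. By the hypotheses, we may take $L$ large and $L/d$ small.

**One generation.** Let the teacher be $u(s)=x_1g_1+x_2g_2$ with $s\in[\varepsilon,1-\varepsilon]$. Put $Q=x_2/x_1$. Then $s=(1-Q)/(1+Q)$ if $\kappa_k>0$, and $s=Q$ if $\kappa_k<0$. In both cases, $x_1\ge1/\sqrt2$ and $Q\in[\varepsilon/2,1-\varepsilon]$.

Let $\gamma\ge0$ be the top-$p$ threshold. Applying (1) at $3\sqrt L$ shows that $\gamma<3\sqrt L$. Applying (1) at $\gamma$ then shows that $\Gamma\ge c\sqrt L$. Thus $m_1\asymp\sqrt L$ and $m_{k-1}\asymp L^{(k-1)/2}$, and both are positive.

By permutation symmetry, the shift has the form $v=v_1g_1+v_2g_2$. Equation (2) gives
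$$v_j=m_1\big(x_j+\beta x_j^{k-1}+O(\delta L/d)\big),\qquad\beta=\frac{\kappa_k\,m_{k-1}\tau^{k-2}}{(k-1)!\,m_1}.$$
Here $\beta$ has the sign of $\kappa_k$, and $|\beta|\asymp\delta\le L/d$. Therefore
$$v_2/v_1=Q-\beta\,Qx_1^{k-2}(1-Q^{k-2})+O(\delta L/d).$$
The coefficient $Qx_1^{k-2}(1-Q^{k-2})$ lies between two positive constants. So the ratio decreases when $\kappa_k>0$ and increases when $\kappa_k<0$. In both cases the slope increases: for some $c_1>0$,
$$s+c_1\delta\le\mathrm{Slope}(v)\le s+C\delta\le1,\qquad\langle v,a\rangle\ge c\sqrt L.\tag{7}$$

The student $\theta+v$ is a positive multiple of $u(s')$, where
$$s'=(1-\pi)\,\mathrm{Slope}(v)+\pi\,\mathrm{Slope}(\theta),\qquad0\le\pi=\frac{\langle\theta,a\rangle}{\langle\theta+v,a\rangle}\le\bar\pi:=\frac{C\rho}{\sqrt L}\le\frac12.\tag{8}$$
Write $s_t=\mathrm{Slope}(w_t)$.

**Part (a).** While $s_t\in[\frac12,\frac34]$, equations (7) and (8) give
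$$s_{t+1}-\tfrac12\ge(1-\bar\pi)\big(s_t-\tfrac12+c_1\delta\big).$$
So either some $s_t$ exceeds $\frac34$, or
$$s_T-\tfrac12\ge c_1\delta\sum_{j=1}^T(1-\bar\pi)^j\ge c\,\delta\min\{T,1/\bar\pi\}\ge c\Lambda(L).$$

**Part (b).** If $\Lambda(L)$ exceeds a large enough constant, then $\bar\pi\le c_1\delta/2$ and $Tc_1\delta/2\ge1$. While $s_t\in[\varepsilon,1-\varepsilon)$, equations (7) and (8) give
$$s_t+c_1\delta/2\le s_{t+1}\le1.$$
The slope therefore enters $[1-\varepsilon,1]$ within $T$ generations. ∎

**Corollary 2.** For fixed $\rho$, both terms of
$$\Lambda(L)=\min\big\{T(L/d)^{(k-2)/2},\ L^{(k-1)/2}/(\rho\,d^{(k-2)/2})\big\}$$
are increasing powers of $L$, and $\Lambda(L^\star)\asymp1$. Also $d^{2/3}\le L^\star\le d$.

If $p=e^{-c_\eta L^\star}$ and $d$ is large, then $\ell\le2c_\eta L^\star$. For small $c_\eta$, Theorem 2 bounds the excess slope by less than $\eta$. Conversely, for a small constant $c$ and large $d$, the choice $L=cL^\star$ is admissible in Theorem 3(a), and $\Lambda(L)$ is bounded below by a positive constant. ∎

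### A.5 Proof of Theorem 4

For an integrable random variable $Y$, define its expected shortfall
$$H(Y)=\max_{0\le h\le1,\ \mathbb Eh=p}\frac{\mathbb E[Yh]}p=\min_\gamma\Big\{\gamma+\frac{\mathbb E(Y-\gamma)_+}p\Big\}.$$
The maximum is attained by the top-$p$ filter and the minimum at a $(1-p)$-quantile [17]. The functional $H$ is positively homogeneous, depends only on the law of $Y$, and satisfies $|H(Y)-H(Y')|\le\mathbb E|Y-Y'|/p$.

Suppose that the top-$p$ shift $v(u)$ is parallel to $u$ for every unit $u$ in every dimension. We derive a contradiction in three steps.

*Rotation invariance.* This step is the usual argument for floating bodies [8]. Let $F(u)=H(\langle u,z\rangle)\in[0,1/p]$. Then $F(u)=\langle u,v(u)\rangle$ and $F(u')\ge\langle u',v(u)\rangle$. Since $v(u)=F(u)u$, we obtain $F(u')\ge F(u)\langle u,u'\rangle$ for unit vectors $u,u'$. Exchanging their roles gives
$$|F(u)-F(u')|\le\|u-u'\|^2/(2p).$$
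So $F$ is constant on every unit sphere of dimension at least one, with value $H_0=H(z_1)$.

Append $N$ coordinates of weight $N^{-1/2}$ to a vector $\epsilon x$ and let $N\to\infty$. The central limit theorem holds in $L^1$ Wasserstein distance because second moments are bounded. For an independent standard Gaussian $G$, it gives
$$H(G+\epsilon\langle x,z\rangle)=H_0\sqrt{1+\epsilon^2\|x\|^2}.\tag{9}$$

*Isolating one cumulant.* Fix $j=2n\ge4$ with $\kappa_j\ne0$. The map
$$x\in\mathbb R^n\mapsto\Big(\sum x_i^2,\ \sum x_i^4,\ \dots,\ \sum x_i^{2n}\Big)$$
has an invertible Jacobian at points with distinct positive entries, by the Vandermonde formula. Hence there are $x,x'$ whose first $n-1$ sums agree and whose last sums differ. The variables $Y=\langle x,z\rangle$ and $Y'=\langle x',z\rangle$ then have equal moments below order $j$, while $\Delta=\mathbb EY^j-\mathbb EY'^j\ne0$.

The function $\gamma\mapsto\mathbb E(G-\gamma)_+$ has bounded derivatives of every positive order, and its second derivative is the Gaussian density $\varphi$. Taylor's theorem gives, uniformly in $\gamma$,
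$$D_\epsilon(\gamma):=\mathbb E(G+\epsilon Y-\gamma)_+-\mathbb E(G+\epsilon Y'-\gamma)_+=\frac{\epsilon^j\Delta}{j!}\varphi^{(j-2)}(\gamma)+O(\epsilon^{j+1}).$$
By the minimum formula, $p\,[H(G+\epsilon Y)-H(G+\epsilon Y')]$ lies between the values of $D_\epsilon$ at the two $(1-p)$-quantiles. This difference is zero by (9). As $\epsilon\to0$, both quantiles tend to the Gaussian $(1-p)$-quantile $q$. Hence $\varphi^{(j-2)}(q)=0$, so $q$ is a root of the Hermite polynomial $\mathrm{He}_{j-2}$.

*Irreducibility.* The previous step applies to infinitely many even $j$. Schur [20] proved that $\mathrm{He}_m$ is irreducible over $\mathbb Q$ for every even $m>2$. Two irreducible polynomials of different degrees have no common root, which is the desired contradiction.

Thus some unit teacher $u$ has shift $\beta u+e$ with $\beta\ge0$, $e\perp u$ and $e\ne0$. For small $\alpha>0$, take $w_0=a=u$, $b=u/2+\alpha e$, and $\theta=\rho'(u-\alpha e)$, where $\rho'\le\rho$ is chosen so that $\|\theta\|=\rho$. The slopes of the pool, the teacher and the student are
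$$\frac12-\alpha^2\|e\|^2,\qquad\frac12,\qquad\frac12+\frac{\alpha(1-\rho'\alpha)\|e\|^2}{\rho'+\beta}.$$
For small $\alpha$, these satisfy the stated inequalities. ∎
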